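\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket,tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LOCC}{\mathsf{LOCC}}
\newcommand{\DIPE}{\mathsf{DIPE}}
\newcommand{\YES}{\mathsf{YES}}
\newcommand{\NO}{\mathsf{NO}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\swap}{SWAP}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\hi}{hi}

\begin{document}
\title{Bound entanglement implements PPT operations:\\ distributed inner product estimation with $O(1)$ distillable ebits}
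\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob hold copies of unknown $n$-qubit states $\ket\psi$ and $\ket\phi$ and wish to estimate $|\langle\psi|\phi\rangle|^2$. Arunachalam and Schatzki showed that doing so from $O(1)$ copies requires $n-O(1)$ EPR pairs. We show that a shared mixed state with $O(1)$ ebits of distillable entanglement is enough.

This is a case of a general theorem. Every PPT operation can be implemented, with arbitrarily small error and without postselection, by three classical messages and a shared PPT state. A quantitative form of the theorem shows that any two-outcome joint measurement, in any dimension, can be implemented from a state with at most one distillable ebit. For the swap test we give an explicit such state on $O(n\log n)$ qubits. We then determine, up to a constant factor, how much an arbitrary shared state helps in the decision version of inner product estimation when PPT states are free. Interaction is essential: with our explicit state, two messages and one copy give constant advantage, while one message requires $\Omega(2^{n/2})$ copies.
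\end{abstract}

\section{Introduction}
The swap test~\cite{BCWW} turns one copy each of two unknown states into a sign whose mean is $|\langle\psi|\phi\rangle|^2$. It needs the two states to be in one laboratory. If they come from different devices, as in cross-platform verification~\cite{Elben}, one is led to \emph{distributed inner product estimation} ($\DIPE$). Alice has $\ket\psi^{\otimes k}$, Bob has $\ket\phi^{\otimes k}$, both states have dimension $d=2^n$, and the aim is to estimate the overlap with $k$ as small as possible.

Two results describe the problem at constant accuracy. $(i)$ Under local operations and classical communication ($\LOCC$), Anshu, Landau and Liu~\cite{ALL} proved that $k=\Theta(\sqrt d)$. $(ii)$ Arunachalam and Schatzki~\cite{AS} proved that $k=\Omega(\sqrt{d/K})$ if the parties also share a maximally entangled state of Schmidt rank $K$. A constant number of such states achieves this bound when $K=\Omega(\log d)$. So to work with $O(1)$ copies, the parties need about as many EPR pairs as it takes to teleport one copy.

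It is tempting to conclude that comparing states is as demanding as transmitting them. However, the lower bound of~\cite{AS} is proved for an arbitrary shared state $\sigma$, in terms of its robustness of entanglement~\cite{VT}. This quantity measures how hard $\sigma$ is to simulate, which may be very different from how much can be sent with it. Two questions arise.
\begin{enumerate}
\item Must a shared state that makes $\DIPE$ easy contain many distillable ebits?
\item Which property of a general shared state determines the number of copies?
\end{enumerate}
Both lead to a more basic question. Limits on $\LOCC$ are very often proved for the larger class of PPT operations introduced by Rains~\cite{Rains}. This class is defined by a semidefinite constraint, with no reference to what two laboratories can do. It contains every $\LOCC$ protocol assisted by a state with positive partial transpose (PPT), and such states have no distillable entanglement~\cite{HHH}. Does it contain anything else? We show that, up to closure, it does not, and we use this to answer the two questions above.

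\subsection{Results}
Our main result gives PPT operations an operational description.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:i1}
Every PPT operation can be implemented with arbitrarily small error by an $\LOCC$ protocol that uses three messages and one shared PPT state.
\end{theorem}

The standard implementation~\cite{CDKL} relies on postselection, and succeeds with probability $d^{-4}$ when both inputs have dimension $d$. Theorem~\ref{thm:i1} removes the postselection. It follows that the optimal fidelities, discrimination probabilities and asymptotic conversion rates under PPT operations, studied for example in~\cite{Rains,MW,Lami}, equal those under $\LOCC$ with free PPT states.

The theorem has a quantitative form that applies to all channels. For measurements it says the following.

\begin{theorem}[Informal; see Corollary~\ref{cor:meas} and Theorem~\ref{thm:swap}]\label{thm:i2}
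Every joint measurement with $j$ outcomes can be implemented with arbitrarily small error by $\LOCC$ and a shared state with at most $\log_2 j$ distillable ebits. For the $n$-qubit swap test with error $\delta$, a state on $O(n\log(n/\delta))$ qubits suffices, and the parties make only Bell and single-qubit measurements.
\end{theorem}

The answer to the first question is therefore no. Any two-party decision problem about quantum states can be solved with the sample complexity of a single laboratory, from a state with at most one distillable ebit. This is consistent with~\cite{AS}, because these states can take many EPR pairs to prepare.

For the second question, write $\Gamma$ for the partial transpose, and for $q\ge1$ define a smoothed version of the negativity by
\begin{equation}\label{eq:nu}
\nu_q(\sigma)=\min_{X=X^\dagger}\Big\{\|\sigma-X\|_1+\frac1q\|X^\Gamma\|_1\Big\}.
\end{equation}

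\begin{theorem}[Informal; see Theorems~\ref{thm:char} and~\ref{thm:oneway}]
Suppose that Alice and Bob share a state $\sigma$ and any PPT state they like. With $k\le\sqrt d$ copies, their best advantage in the decision version of $\DIPE$ is $\Theta(\nu_{d/k^2}(\sigma))$. If only one message is allowed, the swap-test state of Theorem~\ref{thm:i2} leaves the sample complexity at $\Omega(\sqrt d)$.
\end{theorem}

For a maximally entangled state of Schmidt rank $K$ we have $\nu_{d/k^2}=\min\{1,Kk^2/d\}$, which recovers the threshold of~\cite{AS}. The last assertion contrasts with the unassisted problem, where interaction does not change the sample complexity~\cite{ALL}.

\paragraph{Proof sketch.}
Teleporting the inputs into the Choi state of a channel applies the channel after a random Pauli error $P$. The parties would succeed if they could choose a suitably rotated Choi state \emph{after} learning $P$. A party holding a purification could steer to that state, but the purification carries a great deal of entanglement. We give it to Bob scrambled by a secret unitary, and we prepare a classical table whose row $P$ tells him how to steer when the error is $P$. If the channel is PPT, then the state conditioned on any one row is PPT.

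We store the table in a bipartite memory in which each row can be read by $\LOCC$. Every parity that involves two different rows has a partial transpose of tiny trace norm. The partial transpose of the whole state therefore depends, up to a tiny error, only on the one-row marginals. This does not yet make it positive. To obtain positivity, we run the same construction for the partially transposed channel. The two constructions have matching one-row marginals, and this lets us merge them into one PPT state.

Given this theorem, the parties can perform any PPT measurement. In particular, $\sigma$ lets them run a $q$-dimensional swap test whose signal is multiplied by $\nu_q(\sigma)$. We combine this test with the random projections of~\cite{AS}. For the one-message bound, we differentiate the acceptance probability and show that Bob's observable can be used to extract a quantum state from Alice's side.

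\subsection{Related works and open questions}
Gong et al.~\cite{GHYZ} study $\DIPE$ with a bounded number of qubits sent per copy. The postselected implementation of Cirac et al.~\cite{CDKL} underlies earlier results on bound entanglement as an aid to $\LOCC$, such as the stochastic conversions in~\cite{IP}. Eggeling et al.~\cite{EVWW} showed that PPT operations distill every state that is not PPT, and asked whether $\LOCC$ with PPT states does too. Vollbrecht and Wolf~\cite{VW} proved that it does; Theorem~\ref{thm:i1} shows that even the optimal rates agree. When only one party has an input, Theorem~\ref{thm:i1} follows from port-based teleportation~\cite{IH}. That argument fails for two inputs, which in general arrive at different ports. To our knowledge the general statement is new.

Our memory is a form of one-time memory. Such memories are used in quantum one-time programs~\cite{BGS}, and Liu~\cite{Liu} constructed them against $\LOCC$ adversaries. The construction also draws on data hiding~\cite{DLT} and on the PPT approximations of private states in~\cite{HHHOkey}. Commuting observables, either of which can be read from local Pauli outcomes, were recently used to lock distillable entanglement~\cite{Lock}; our Lemma~\ref{lem:cell} is a gadget of the same kind. States with large negativity and little distillable entanglement go back to~\cite{HHHOlock}. What is new here is that $\LOCC$ parties can use such states to perform arbitrary measurements. Finally, the dual form of $\nu_q$ is Rains' distillation program~\cite{Rains} without its positivity constraint, and it is related to the tempered negativity of~\cite{LR}.

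\paragraph{An open question.}
Undistillable states that are not PPT have recently been shown to exist~\cite{Faisal}. Can a single undistillable state, with no further assistance, reduce $\DIPE$ to $O(1)$ copies? Our upper bounds on distillation hold for all PPT operations, so they cannot certify such an example. We also do not know which channels have efficient implementations. Our general construction uses a number of qubits polynomial in the \emph{dimensions} of the channel.

\section{Preliminaries}
\subsection{Quantum States and Channels}
All spaces are finite dimensional and logarithms are to base two. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms, $\psi$ for $\ket\psi\!\bra\psi$, and $\Phi_K$ for the standard maximally entangled state on $\C^K\otimes\C^K$. The map $\Gamma$ transposes all of Bob's registers. It preserves traces and the Frobenius inner product, and $\Phi_K^\Gamma=\swap/K$.

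A state $\tau$ is \emph{PPT} if $\tau^\Gamma\succeq0$. A bipartite channel $\cN$ has an input and an output register for each party. It is \emph{PPT} if $\Gamma\circ\cN\circ\Gamma$ is completely positive. PPT channels are closed under composition and tensor products, and they include all $\LOCC$ protocols and all preparations of PPT states~\cite{Rains}. We regard a measurement as a channel that gives its classical outcome to Bob. The measurement $\{(\id\pm O)/2\}$ with outcomes $\pm1$ is PPT exactly when $\|O\|\le1$ and $\|O^\Gamma\|\le1$. We call $O$ its \emph{observable}.

\begin{definition}
A protocol $\cL$ and a state $\sigma$ \emph{implement $\cN$ with error $\delta$} if $\cL(\,\cdot\otimes\sigma)=(1-\delta)\cN+\delta\mathcal E$ for some channel $\mathcal E$. In particular, $\|\cL(\,\cdot\otimes\sigma)-\cN\|_\diamond\le2\delta$.
\end{definition}

We measure the entanglement of states and channels by
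\begin{align*}
\lambda(\sigma)&=\min\{\lambda:\ \sigma\preceq\lambda\tau\text{ for some PPT state }\tau\},\\
\lambda(\cN)&=\min\{\lambda:\ \lambda\cP-\cN\text{ is completely positive for some PPT channel }\cP\}.
\end{align*}
Thus $\log\lambda$ is the max-relative entropy~\cite{Datta} to the PPT set, and $\lambda=1$ exactly on that set. The distillable entanglement $E_D(\sigma)$ is the best rate at which two-way $\LOCC$ turns copies of $\sigma$ into EPR pairs with fidelity tending to one.

\begin{fact}\label{fact:distill}
Let $\Lambda$ be a PPT channel and $\Phi$ a maximally entangled state of Schmidt rank $K$ in its output space. Then $\Tr[\Phi\,\Lambda(\sigma^{\otimes j})]\le\lambda(\sigma)^j/K$. Hence $E_D(\sigma)\le\log\lambda(\sigma)$.
\end{fact}
\begin{proof}
We have $\Lambda(\sigma^{\otimes j})\preceq\lambda(\sigma)^j\tau$ for a PPT state $\tau$, and $\Tr[\Phi\tau]=\Tr[\Phi^\Gamma\tau^\Gamma]\le\|\Phi^\Gamma\|=1/K$.
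\end{proof}

The dual of a maximum of two norms is the infimal convolution of their duals. Therefore~\eqref{eq:nu} can be written as
\begin{equation}\label{eq:dual}
\nu_q(\sigma)=\max\{\Tr[B\sigma]:\ B=B^\dagger,\ \|B\|\le1,\ \|B^\Gamma\|\le1/q\}.
\end{equation}
Rescaling $B$ shows that $\nu_{q'}\ge(q/q')\nu_q$ for $q'\ge q$.

\subsection{Subroutines}
The swap test is the measurement with observable $\swap$. For $w=(w^x,w^z)\in\mathbb F_2^{2n}$ let $\ket{\Phi^w}=(X^{w^x}Z^{w^z}\otimes\id)\ket{\Phi_{2^n}}$. These vectors form the Bell basis. The bits of $w$ record the eigenvalues of $Z\otimes Z$ and $X\otimes X$ on the $n$ qubit pairs. Since the singlet is the only antisymmetric two-qubit Bell state,
\begin{equation}\label{eq:bell}
\swap\ket{\Phi^w}=(-1)^{h(w)}\ket{\Phi^w},\qquad h(w)=w^x\cdot w^z .
\end{equation}

Our constructions are assembled from \emph{cells}. A cell stores two bits. Either bit can be read by $\LOCC$, but their parity is hidden.

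\begin{lemma}[Cells]\label{lem:cell}
For every $L\ge1$ there are commuting Hermitian unitaries $S_Z,S_X$ on a bipartite system of $4L+2$ qubits, of total dimension $D$, with the following properties.
\begin{enumerate}
\item $S_Z$ is diagonal in the product $Z$ basis and $S_X$ is diagonal in the product $X$ basis. In particular, both are fixed by $\Gamma$.
\item $S_Z$, $S_X$ and $S_ZS_X$ are traceless.
\item The operator $Y=|(S_ZS_X)^\Gamma|$ satisfies $Y^\Gamma=Y$ and $\Tr Y=2^{-L}D$.
\end{enumerate}
\end{lemma}
\begin{proof}
First give two qubits to each party. Let $z_i=Z\otimes Z$ and $x_i=X\otimes X$ act on the $i$th qubits of the two parties. The four operators $z_1,z_2,x_1,x_2$ commute. With $z^u=z_1^{u_1}z_2^{u_2}$ and likewise $x^v$, put
\[
s_Z=\frac12\sum_{u\in\mathbb F_2^2}(-1)^{u_1u_2}z^u,\qquad s_X=\frac12\sum_{v\in\mathbb F_2^2}(-1)^{v_1v_2}x^v .
\]
The operator $s_Z$ equals $-1$ where $z_1=z_2=-1$ and equals $1$ elsewhere, and similarly for $s_X$. We have $(z^ux^v)^\Gamma=(-1)^{u\cdot v}z^ux^v$ and $u_1u_2+v_1v_2+u\cdot v=(u_1+v_2)(u_2+v_1)$. Substituting $a=(u_1+v_2,u_2+v_1)$ gives
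\[
(s_Zs_X)^\Gamma=\frac14\sum_a(-1)^{a_1a_2}z^a\sum_v(z_1x_2)^{v_2}(z_2x_1)^{v_1}=2s_Z\Pi,
\qquad \Pi=\frac{(\id+z_1x_2)(\id+z_2x_1)}4 .
\]
Here $\Pi$ is a projector of rank $4$ in dimension $16$, and it commutes with $s_Z$. Its four terms all have $u\cdot v=0$, so $\Pi^\Gamma=\Pi$. Now take $L$ such blocks and two extra qubits held by Alice, and set
\[
S_Z=Z\otimes\id\otimes s_Z^{\otimes L},\qquad S_X=\id\otimes X\otimes s_X^{\otimes L}.
\]
Then $Y=\id\otimes\id\otimes(2\Pi)^{\otimes L}$, and all three properties follow.
\end{proof}

We will repeatedly use that $\pm\bigotimes_jH_j\preceq\bigotimes_j|H_j|$ for Hermitian operators $H_j$.

\section{Estimating Inner Product}
We use the decision problem of~\cite{ALL}. In the $\YES$ case $\ket\psi=\ket\phi$ is Haar random in $\C^d$. In the $\NO$ case the two states are independent and Haar random. The \emph{advantage} of a protocol is $\Pr[\text{accept}\mid\YES]-\Pr[\text{accept}\mid\NO]$. Let $\Adv_k(\sigma)$ be the supremum of the advantage over all PPT states $\gamma$ and all $\LOCC$ protocols that use $k$ copies per party and the shared state $\sigma\otimes\gamma$.

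\begin{theorem}\label{thm:swap}
For every $n\ge1$ and $0<\delta\le1/2$ there is a state $\sigma$ on $O(n\log(n/\delta))$ qubits with $\lambda(\sigma)\le2$, and hence $E_D(\sigma)\le1$, from which a two-message $\LOCC$ protocol implements the $n$-qubit swap test with error $\delta$.
\end{theorem}

\begin{theorem}\label{thm:char}
There are absolute constants $c,C>0$ such that for every bipartite state $\sigma$, every $d\ge100$ and every $1\le k\le\sqrt d$,
\[
c\,\nu_{d/k^2}(\sigma)\le\Adv_k(\sigma)\le\nu_{d/k^2}(\sigma).
\]
Moreover, let $0<\eps<1$ and let $q\ge C/\eps^2$ be an integer. With PPT states available, $|\langle\psi|\phi\rangle|^2$ can be estimated to error $\eps$ with probability $2/3$, for all $\ket\psi,\ket\phi$, in $O(\eps^{-2}\nu_q(\sigma)^{-2})$ runs. Each run uses one copy of $\sigma$ and $\lceil\sqrt{d/q}\rceil$ copies of each input.
\end{theorem}

\begin{theorem}\label{thm:oneway}
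Let $d\ge3$. Suppose that the entire shared state is $\sigma$, that one party sends a single classical message, and that the other decides. With $k$ copies, the advantage is at most $k\sqrt{\lambda(\sigma)/(d-2)}$.
\end{theorem}

Adding a PPT state does not increase $\lambda$. So one-message protocols need $\Omega(\sqrt d)$ copies even with free PPT states and any constant number of copies of the state in Theorem~\ref{thm:swap}. With two messages, $O(1/\eps^2)$ swap tests of error $\eps/4$ estimate the overlap to error $\eps$.

\subsection{Lower bounds on the number of copies}
Let $\rho_{\YES}$ and $\rho_{\NO}$ be the average input states and let $\Delta=\rho_{\YES}-\rho_{\NO}$. Closely related forms of the next estimate appear in~\cite{ALL,Harrow23}.

\begin{lemma}\label{lem:delta}
For $k\le\sqrt d$ we have $\|\Delta^\Gamma\|_1\le2k^2/d$.
\end{lemma}
\begin{proof}
Put $d^{(j)}=d(d+1)\cdots(d+j-1)$. The Haar moments are $\E\,\psi^{\otimes j}=\sum_{\pi\in S_j}\pi/d^{(j)}$~\cite{Harrow13}. Let $\Pi_{\rm s}$ project onto the tensor product of the two parties' symmetric subspaces. Let $F_j$ swap the first $j$ copies of Alice with the first $j$ copies of Bob. Grouping the permutations in $S_{2k}$ by the number of copies they move from Alice to Bob gives
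\[
\rho_{\NO}=\frac{k!^2}{(d^{(k)})^2}\Pi_{\rm s},\qquad
\rho_{\YES}=\frac{k!^2}{d^{(2k)}}\sum_{j=0}^k\binom kj^2\Pi_{\rm s}F_j\Pi_{\rm s}.
\]
Since $\Pi_{\rm s}$ is a tensor product of real local projectors, $(\Pi_{\rm s}F_j\Pi_{\rm s})^\Gamma=\Pi_{\rm s}((d\Phi_d)^{\otimes j}\otimes\id)\Pi_{\rm s}\succeq0$. Keeping only the term $j=0$, we get $\rho_{\YES}^\Gamma\succeq\kappa\rho_{\NO}^\Gamma$, where
\[
\kappa=\prod_{j=0}^{k-1}\frac{d+j}{d+k+j}\ge1-\frac{k^2}d .
\]
Both $\rho_{\YES}^\Gamma$ and $\rho_{\NO}^\Gamma$ are states, so $\|\Delta^\Gamma\|_1\le2(1-\kappa)$.
\end{proof}

\begin{proof}[Proof that $\Adv_k(\sigma)\le\nu_{d/k^2}(\sigma)$]
An $\LOCC$ protocol together with a PPT state is a PPT measurement on the inputs and $\sigma$. Let $O$ be its observable. For every Hermitian $X$, the advantage is
\begin{align*}
\tfrac12\Tr[O(\Delta\otimes\sigma)]
&=\tfrac12\Tr[O(\Delta\otimes(\sigma-X))]+\tfrac12\Tr[O^\Gamma(\Delta^\Gamma\otimes X^\Gamma)]\\
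&\le\|\sigma-X\|_1+\frac{k^2}d\|X^\Gamma\|_1 .\qedhere
\end{align*}
\end{proof}

The next proof uses the idea, due to Aaronson, Atia and Susskind~\cite{AAS}, that an observable which detects coherence between two states can be used to map one to the other.

\begin{proof}[Proof of Theorem~\ref{thm:oneway}]
By symmetry, assume that Alice speaks. Let the advantage be $\beta>0$. We will turn $\sigma$, by $\LOCC$, into a state that has fidelity at least $\beta^2/k^2$ with a maximally entangled state of Schmidt rank $d-2$. Fact~\ref{fact:distill} then proves the theorem.

We may assume that the observable $\widetilde O$ induced on the inputs commutes with every $U^{\otimes2k}$. Indeed, Alice can pick a random $U$, include it in her message, and have both parties apply it to their copies. This preserves the advantage, and by Carath\'eodory's theorem a finitely supported choice of $U$ reproduces the Haar average of $\widetilde O$. By Schur--Weyl duality, $\widetilde O$ is then a linear combination of permutations. Hence there is a real polynomial $G$ such that, for all nonzero vectors $u,v$,
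\begin{equation}\label{eq:G}
\bra{u}^{\otimes k}\bra v^{\otimes k}\widetilde O\ket u^{\otimes k}\ket v^{\otimes k}
=\|u\|^{2k}\|v\|^{2k}\,G\!\left(\frac{|\langle u|v\rangle|^2}{\|u\|^2\|v\|^2}\right).
\end{equation}
We have $2\beta=G(1)-\E_{\NO}\,G(|\langle\psi|\phi\rangle|^2)$. The mean value theorem, applied to $\theta\mapsto G(\theta^2)$, gives some $\theta\in(0,1)$ with $\theta G'(\theta^2)\ge\beta$.

Fix known unit vectors $\ket\psi,\ket\phi$ with $\langle\psi|\phi\rangle=\theta$. Let $e_1,\dots,e_{d-2}$ be an orthonormal basis of their orthogonal complement. Define orthonormal vectors
\[
\ket{\psi;i}=\frac1{\sqrt k}\sum_{l=1}^k\ket\psi^{\otimes(l-1)}\ket{e_i}\ket\psi^{\otimes(k-l)},
\]
and define $\ket{\phi;i}$ likewise. In~\eqref{eq:G} put $\ket u=\ket\psi+s\ket{e_i}$ and $\ket v=\ket\phi+t\ket{e_j}$, so that $\langle v|u\rangle=\theta+s\bar t\delta_{ij}$. Comparing the coefficients of $s\bar t$ yields
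\begin{equation}\label{eq:transfer}
\bra\psi^{\otimes k}\bra{\phi;j}\,\widetilde O\,\ket{\psi;i}\ket\phi^{\otimes k}=a\,\delta_{ij},
\qquad a=\frac{\theta G'(\theta^2)}k\ge\frac\beta k .
\end{equation}

The state $\sigma$ and Alice's measurement define a channel from her input to a register of Bob, consisting of the message and his half of $\sigma$. Let $V$ be an isometric dilation of this channel. Let $O$ be Bob's final observable, extended by the identity on the environment of $V$. Then $\|O\|\le1$ and $\widetilde O=(V^\dagger\otimes\id)O(V\otimes\id)$.

Alice now prepares $(d-2)^{-1/2}\sum_i\ket i\ket{\psi;i}$ and runs her part of the protocol on the second register. Bob prepares $\ket\phi^{\otimes k}$ and applies the channel with Kraus operators $O$ and $\sqrt{\id-O^2}$. By~\eqref{eq:transfer}, the unnormalized vector in the branch $O$ has inner product $a$ with the unit vector
\[
\frac1{\sqrt{d-2}}\sum_i\ket i\otimes V\ket\psi^{\otimes k}\otimes\ket{\phi;i}.
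\]
This is a maximally entangled state of the first and last registers, tensored with a fixed vector. After the middle register is discarded, the fidelity is therefore at least $a^2$.
\end{proof}

\subsection{The swap test from one distillable ebit}
\begin{proof}[Proof of Theorem~\ref{thm:swap}]
Use cells with $L=\lceil\log(4n/\delta)\rceil$. For bits $t_0,t_1$, consider the state
\[
\omega(t_0,t_1)=(\id+(-1)^{t_0}S_Z)(\id+(-1)^{t_1}S_X)/D .
\]
Measuring all its qubits in the $Z$ basis reveals $t_0$, and measuring them in the $X$ basis reveals $t_1$. On $n$-qubit registers $A',B'$ and $2n$ cells, define for $c\in\mathbb F_2$
\[
\rho_c=\E_{w,m}\Big[\Phi^w_{A'B'}\otimes\bigotimes_{i=1}^{2n}\omega(m_i,m_i+w_i)\Big],
\]
where $w,m\in\mathbb F_2^{2n}$ are uniform subject to $\sum_im_i=h(w)+c$. The protocol is in Figure~\ref{fig:swap}.

\begin{figure}[ht]
\begin{tcolorbox}
\textbf{\emph{Input}}: Alice has an $n$-qubit register $A$, and Bob has an $n$-qubit register $B$.\\
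\textbf{\emph{Output}}: The result of a swap test on $AB$.
\begin{enumerate}
\item Alice measures $AA'$ and Bob measures $BB'$ in the Bell basis, obtaining $a$ and $b$. Bob sends $b$. Let $p=a+b=(p^x,p^z)$ and $\tilde p=(p^z,p^x)$.
\item Alice measures her qubits of cell $i$ in the $Z$ basis if $\tilde p_i=0$ and in the $X$ basis otherwise. She sends $a$ and the results.
\item Bob measures his qubits of the cells in the same bases, and so learns a bit $y_i$ from cell $i$. He outputs $(-1)^{h(p)+\sum_iy_i}$.
\end{enumerate}
\end{tcolorbox}
\caption{A two-message swap test.}\label{fig:swap}
\end{figure}

We first show that the protocol is exact when run on $\rho_0$. Fix $w$ and $m$. The string $p$ records the eigenvalues of the commuting operators $Z^{\otimes4}$ and $X^{\otimes4}$ on corresponding qubits of $A,A',B,B'$. Since $A'B'$ is in the state $\Phi^w$, the string $p+w$ is distributed as the outcome of a Bell measurement on $AB$. Also $y_i=m_i+\tilde p_iw_i$, so
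\[
h(p)+\sum_iy_i=h(p)+h(w)+\tilde p\cdot w=h(p+w).
\]
By~\eqref{eq:bell}, the output is that of the swap test.

In the mixture $\bar\rho=(\rho_0+\rho_1)/2$, the string $m$ is uniform and independent of $w$. Averaging over $m_i$ turns cell $i$ into $(\id+(-1)^{w_i}S_ZS_X)/D$. Hence
\[
\bar\rho=\frac1{4^nD^{2n}}\sum_{\chi\subseteq[2n]}g_\chi\otimes(S_ZS_X)^{\otimes\chi},
\qquad g_\chi=\sum_w(-1)^{\chi\cdot w}\Phi^w .
\]
Here $H^{\otimes\chi}$ acts as $H$ on the cells in $\chi$ and as the identity on the others. Each $g_\chi$ is a signed Pauli string, so $|g_\chi^\Gamma|=\id$, and $g_\emptyset=\id$. Define
\[
Y_*=\frac1{4^nD^{2n}}\sum_{\chi\ne\emptyset}\id\otimes Y^{\otimes\chi}.
\]
By Lemma~\ref{lem:cell}, we have $Y_*=Y_*^\Gamma\succeq0$ and $\bar\rho^\Gamma+Y_*\succeq0$. The trace of $Y_*$ is $\eta=(1+2^{-L})^{2n}-1\le\delta$. Thus $\tau=(\bar\rho+Y_*)/(1+\eta)$ is a PPT state. The state $\sigma=(\rho_0+Y_*)/(1+\eta)$ satisfies $\sigma\preceq2\tau$, and the protocol run on $\sigma$ has error at most $\eta$.
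\end{proof}

The constant $2$ cannot be improved. Suppose that a protocol implements the swap test with error $\delta$ from some $\sigma\preceq\lambda\tau$ with $\tau$ PPT. Run on $\tau$, it has a PPT observable $O=\mu\swap+(1-\mu)O'$, where $\mu=(1-\delta)/\lambda$ and $\|O'\|\le1$. Then
\[
2\mu-1\le\Tr[O\swap]/d^2=\Tr[O^\Gamma\Phi_d]/d\le1/d,
\]
so $\lambda\ge2(1-\delta)/(1+1/d)$.

\subsection{A protocol for an arbitrary shared state}
We use the random projection step of~\cite{AS}. An analysis by second moments removes their condition $q=\Omega(\log d)$.

\begin{lemma}\label{lem:compress}
Let $q\ge32$ and $k$ be integers with $k^2q\ge d$. There is an $\LOCC$ procedure on $\ket\psi^{\otimes k}\ket\phi^{\otimes k}$ that declares success with probability at least $1/36$, and then leaves the parties with pure states $\ket{\psi'},\ket{\phi'}\in\C^q$. The overlaps $f=|\langle\psi|\phi\rangle|^2$ and $f'=|\langle\psi'|\phi'\rangle|^2$ satisfy
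\[
\E[\mathbf 1_{\rm success}|f'-f|]\le6/\sqrt q,
\]
and $f'=1$ if $f=1$.
\end{lemma}
\begin{proof}
Put $b=k^2$ and embed $\C^d$ in $\C^{bq}$. Split a shared Haar random basis into $b$ blocks of size $q$, with projectors $P_1,\dots,P_b$. The parties measure the block of every copy. They succeed if some block occurs on both sides, and then each keeps one copy from the first such block.

The traceless operator $H=bP_i-\id$ has a unitarily invariant distribution and satisfies $\Tr H^2=b^2q(1-1/b)$. Therefore
\[
\E[H\otimes H]=\frac{b^2q(1-1/b)}{b^2q^2-1}\Big(\swap-\frac\id{bq}\Big),
\qquad\text{so}\qquad \E\,|\bra uH\ket v|^2\le\frac1q
\]
for unit vectors $u,v$. Let $x_i=\bra\psi P_i\ket\psi$, $y_i=\bra\phi P_i\ket\phi$ and $z_i=\bra\psi P_i\ket\phi$. Then $bx_i$, $by_i$ and $bz_i$ are within $q^{-1/2}$ in $L^2$ of $1$, $1$ and $\langle\psi|\phi\rangle$ respectively. By Cauchy--Schwarz,
\[
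\E\big||z_i|^2-fx_iy_i\big|\le\frac6{b^2\sqrt q}.
\]
Given the basis, block $i$ is kept with probability at most $k^2x_iy_i$, and in that case $f'=|z_i|^2/(x_iy_i)$. Summing over $i$ proves the claims about $f'$.

Call block $i$ good if $x_i,y_i\ge1/(2b)$. By Chebyshev's inequality, a block fails to be good with probability at most $8/q\le1/4$. So with probability at least $1/2$ there are $g\ge b/2$ good blocks. Fix such a basis. For the analysis, mark a copy that lands in a good block $i$ with probability $1/(2bx_i)$ if it is Alice's and $1/(2by_i)$ if it is Bob's. Each copy is then marked in each good block with probability exactly $1/(2b)$.

Let $N$ count the pairs of marked copies, one from each party, that lie in the same block. Then $\E N=g/(4b)\in[1/8,1/4]$. Separating identical pairs, disjoint pairs and pairs that share one copy, we get
\[
\E N^2\le\E N+(\E N)^2+\frac{2k^3g}{(2b)^3}\le\frac94\,\E N .
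\]
Hence $\Pr[N>0]\ge(\E N)^2/\E N^2\ge1/18$, and the overall success probability is at least $1/36$.
\end{proof}

\begin{proof}[Proof of the remaining parts of Theorem~\ref{thm:char}]
For an integer $q$, let $B$ attain the maximum in~\eqref{eq:dual}. On $\C^q\otimes\C^q$ together with the registers of $\sigma$, consider $O=\swap\otimes B$. We have $\|O\|\le1$ and $\|O^\Gamma\|=q\|B^\Gamma\|\le1$. By Theorem~\ref{thm:main} below, the parties can perform this measurement with a PPT state, with error as small as we like. On $\psi'\otimes\phi'\otimes\sigma$ the ideal measurement has mean $\nu_q(\sigma)f'$.

For the decision problem, take $q=q_0\lceil d/k^2\rceil$ for a large integer constant $q_0$ and apply Lemma~\ref{lem:compress}. On success, measure $O$ and accept on outcome $+1$. On failure, toss a fair coin. Since $\E_{\NO}f=1/d$, we obtain
\[
\Adv_k(\sigma)\ge\frac{\nu_q(\sigma)}2\Big(\frac1{36}-\frac1d-\frac6{\sqrt q}\Big).
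\]
For $d\ge100$ and large $q_0$, the bracket is at least $1/100$. Also $\nu_q\ge\nu_{d/k^2}/(2q_0)$, which gives the lower bound on $\Adv_k$.

For estimation, take $q\ge(432/\eps)^2$ and $k=\lceil\sqrt{d/q}\rceil$. Conditioned on success, the mean of $f'$ is within $216/\sqrt q\le\eps/2$ of $f$. Implement $O$ with error $\eps\nu_q(\sigma)/8$, average the outcomes of the successful runs, and divide by $\nu_q(\sigma)$. The bias is at most $3\eps/4$. Each run succeeds with probability at least $1/36$, so Hoeffding's inequality gives the stated number of runs.
\end{proof}

\section{Implementing General Channels}
We now turn to an arbitrary bipartite channel $\cN$. Let $d_{\rm in}$ and $d_{\rm out}$ be its total input and output dimensions. This section does not use the results of the previous one.

\begin{theorem}\label{thm:main}
For every bipartite channel $\cN$ and every $0<\delta\le1/2$ there is a state $\sigma$ with
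\[
\lambda(\sigma)\le\lambda(\cN)
\]
from which a three-message $\LOCC$ protocol implements $\cN$ with error $\delta$. In particular, $\sigma$ is PPT if $\cN$ is. The protocol depends only on $\delta$ and the dimensions, and $\sigma$ occupies $\mathrm{poly}(d_{\rm in},d_{\rm out},\log(1/\delta))$ qubits.
\end{theorem}

Conversely, the definitions give $\lambda(\cL(\,\cdot\otimes\sigma))\le\lambda(\sigma)$ for every $\LOCC$ protocol $\cL$. The channels with $\lambda\le\lambda_0$ form a closed set, so the bound on $\lambda(\sigma)$ is optimal as $\delta\to0$.

\begin{corollary}
In any fixed dimensions, the PPT channels are the closure of the channels realized by $\LOCC$ and a PPT state. If $\cN$ is PPT and $\mathcal D$ outputs the maximally mixed state, then $(1-\delta)\cN+\delta\mathcal D$ is realized exactly for every $0<\delta\le1$. Every asymptotic conversion rate with vanishing error is the same under PPT channels as under $\LOCC$ with free PPT states.
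\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:main} and its converse with $\lambda=1$. The realizable channels form a convex set, since the parties can share two PPT states and toss a common coin. In finite dimension, a convex set contains the relative interior of its closure. The Choi matrix of $\mathcal D$ and its partial transpose are positive definite, so $(1-\delta)\cN+\delta\mathcal D$ lies in this relative interior. For the last claim, implement the channel used at block length $j$ with error $1/j$.
\end{proof}

\begin{corollary}\label{cor:meas}
Every bipartite measurement with $j$ outcomes can be implemented by $\LOCC$, with arbitrarily small error, from a state with $\lambda(\sigma)\le j$ and hence $E_D(\sigma)\le\log j$.
\end{corollary}
\begin{proof}
Let $\cN$ have POVM elements $N_y$, and let $\cP$ ignore its input and output a uniform label. Then $j\cP-\cN$ is the completely positive map $\rho\mapsto\sum_y\Tr[(\id-N_y)\rho]\ket y\!\bra y$. So $\lambda(\cN)\le j$.
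\end{proof}

This applies to two further tasks considered in~\cite{AS}. For Hermitian $H$ with $\|H\|\le1$, the observable $(H\otimes H)\swap$ has mean $|\bra\phi H\ket\psi|^2$. Averaging $O(1/\eps^2)$ measurements of it and rounding is a measurement with $O(1/\eps)$ outcomes. Hence $O(1/\eps^2)$ copies and $\log(1/\eps)+O(1)$ distillable ebits suffice to estimate this quantity to error $\eps$. Likewise, the $O(d/\eps^2)$-copy test of~\cite{BOW}, which decides whether two unknown mixed states are equal or $\eps$-far in trace distance, can be run from a state with at most one distillable ebit.

\subsection{The protocol}
An \emph{assemblage} on a register $R$ of dimension $r$ is a family of positive semidefinite operators $J_{Q|P}$ such that $\sum_QJ_{Q|P}$ is a state that does not depend on $P$. We call $P\in[s]$ the setting and $Q\in[m]$ the outcome. A \emph{table} is a binary matrix $T$ with rows $T_1,\dots,T_s\in\{0,1\}^\ell$.

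We need two lemmas, which are proved in Section~\ref{sec:lemmas}. The first says that any assemblage can be steered by the holder of an auxiliary register $C$ who is told one row of a random table.

\begin{lemma}[Steering from a table]\label{lem:table}
Let $0<\eta<1$ and $C=\C^m\otimes\C^r$. For some $\ell=O(m^2r^2\log(3/\eta))$ there are positive semidefinite operators $\xi_{Q,t}$ on $C$ and projective measurements $\{F^t_Q\}_{Q\in[m]}$ on $C$, indexed by $t\in\{0,1\}^\ell$, with the following properties.
\begin{enumerate}
\item For every $Q$, we have $\sum_t\Tr\xi_{Q,t}=1$ and $\sum_t\Tr[F_Q^t\xi_{Q,t}]\ge1-\eta$.
\item For every assemblage $J$ on $R$ with $m$ outcomes, there are positive semidefinite operators $\alpha_T$ on $RC$, indexed by tables, such that
\begin{equation}\label{eq:marg}
\sum_{T:\,T_P=t}\alpha_T=\sum_QJ_{Q|P}\otimes\xi_{Q,t}\qquad\text{for all }P,t .
\end{equation}
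\item Property 2 also holds with each $\xi_{Q,t}$ replaced by its transpose.
\end{enumerate}
\end{lemma}

The second lemma provides a memory for the table. Call a set $\chi\subseteq[s]\times[\ell]$ of positions \emph{high} if it meets at least two rows, and \emph{low} otherwise.

\begin{lemma}[Storing a table]\label{lem:memory}
For $s\ge2$ and $\ell,L\ge1$ there are commuting Hermitian unitaries $M_i$, $i\in[s]\times[\ell]$, on a bipartite system of $O(s^2\ell^2L)$ qubits, with the following properties. Here $D_*$ is the dimension of the system and $M_\chi=\prod_{i\in\chi}M_i$.
\begin{enumerate}
\item For each $P$, one round of single-qubit measurements determines the values of all $M_i$ in row $P$.
\item $\Tr M_\chi=0$ if $\chi\ne\emptyset$, and $M_\chi^\Gamma=M_\chi$ if $\chi$ is low.
\item If $\chi$ is high, then $Y_\chi=|M_\chi^\Gamma|$ satisfies $Y_\chi^\Gamma=Y_\chi$ and $\Tr Y_\chi\le2^{-L}D_*$.
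\end{enumerate}
\end{lemma}

The table $T$ is stored as the state $\omega_T=D_*^{-1}\prod_i(\id+(-1)^{T_i}M_i)$. Any one row can be read from it with certainty. For a family $\alpha=(\alpha_T)$, define
\[
\enc(\alpha)=\sum_T\alpha_T\otimes\omega_T=\frac1{D_*}\sum_\chi\hat\alpha_\chi\otimes M_\chi,
\qquad \hat\alpha_\chi=\sum_T(-1)^{\chi\cdot T}\alpha_T .
\]
Let $\hi(\alpha)$ denote the contribution of the high sets $\chi$ to $\enc(\alpha)$.

\begin{figure}[ht]
\begin{tcolorbox}
\textbf{\emph{Input}}: Registers $A$ (Alice) and $B$ (Bob). The shared state lives on $R=A'B'A_{\rm out}B_{\rm out}$, on Bob's register $C$, and on the memory.\\
\textbf{\emph{Output}}: Registers $A_{\rm out}$ and $B_{\rm out}$.
\begin{enumerate}
\item Alice measures $AA'$ and Bob measures $BB'$ in the generalized Bell basis, obtaining $P_A$ and $P_B$. Bob sends $P_B$. Let $P=P_A\otimes P_B$.
\item Alice makes her single-qubit measurements for row $P$ of the memory. She sends $P_A$ and the results.
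\item Bob makes his measurements for row $P$ and learns its content $t$. He measures $C$ with $\{F_Q^t\}_Q$, obtains $Q=Q_A\otimes Q_B$, and sends $Q_A$.
\item Alice applies $Q_A^\dagger$ to $A_{\rm out}$ and Bob applies $Q_B^\dagger$ to $B_{\rm out}$.
\end{enumerate}
\end{tcolorbox}
\caption{A three-message protocol for an arbitrary bipartite channel.}\label{fig:main}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d_{\rm in}=1$, the channel prepares a state, and we take that state as $\sigma$. So assume $d_{\rm in}\ge2$, and put $\eta=\delta/2$.

\medskip\noindent\textbf{\emph{The assemblage of a channel.}}
Let $P$ range over the $s=d_{\rm in}^2$ products $P_A\otimes P_B$ of generalized Pauli operators on the inputs. Let $Q$ range over the $m=d_{\rm out}^2$ such products on the outputs. Let $A',B'$ be copies of the input registers $A,B$. For a linear map $\mathcal E$ from the inputs to the outputs, write $J(\mathcal E)=(\mathrm{id}_{A'B'}\otimes\mathcal E)(\Phi_{A'A}\otimes\Phi_{B'B})$. This is an operator on $R=A'B'A_{\rm out}B_{\rm out}$, which has dimension $r=d_{\rm in}d_{\rm out}$. Define
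\[
J^{\cN}_{Q|P}=\frac1mJ\big(\rho\mapsto Q\,\cN(P^\dagger\rho P)\,Q^\dagger\big).
\]
Averaging over $Q$ depolarizes the output, so $\sum_QJ_{Q|P}^{\cN}=\id/r$. Thus $J^{\cN}$ is an assemblage, and it is linear in $\cN$. The state $\Phi_{A'A}\otimes\Phi_{B'B}$ is a product between Alice and Bob. So if the channel is PPT, then $(J^{\cN}_{Q|P})^\Gamma\succeq0$, and these operators also form an assemblage.

\medskip\noindent\textbf{\emph{Correctness of the protocol.}}
Let $\alpha^{\cN}$ be the family that Lemma~\ref{lem:table} gives for $J^{\cN}$. Run Figure~\ref{fig:main} on the state $\enc(\alpha^{\cN})$. We label the Bell outcomes as in teleportation, so that projecting $\rho\otimes J(\mathcal E)$ onto outcome $P$ leaves the operator $\mathcal E(P\rho P^\dagger)/s$.

Fix $P$. This projection commutes with the measurements on the memory and on $C$, so we may analyze those first. By~\eqref{eq:marg}, Bob obtains an outcome $Q'$ and leaves on $R$ the operator
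\[
\sum_Q\pi(Q'|Q)\,J^{\cN}_{Q|P},\qquad\pi(Q'|Q)=\sum_t\Tr[F^t_{Q'}\xi_{Q,t}].
\]
Here $\pi(\cdot|Q)$ is a probability distribution with $\pi(Q|Q)\ge1-\eta$. Now apply the Bell projection and the final correction, and sum over $P$ and $Q'$. The resulting channel is
\[
\rho\longmapsto\frac1m\sum_{Q,Q'}\pi(Q'|Q)\,Q'^\dagger Q\,\cN(\rho)\,Q^\dagger Q' .
\]
Hence $\enc(\alpha^{\cN})$ implements $\cN$ with error $\eta$.

\medskip\noindent\textbf{\emph{A dominating PPT state.}}
Let $\lambda=\lambda(\cN)$. By definition there is a channel $\cN'$ for which
\[
\cP=\lambda^{-1}\cN+(1-\lambda^{-1})\cN'
\]
is PPT; if $\lambda=1$, take $\cN'=\cN$. Put $\alpha=\lambda^{-1}\alpha^{\cN}+(1-\lambda^{-1})\alpha^{\cN'}$. By linearity, $\alpha$ satisfies~\eqref{eq:marg} for $J^{\cP}$.

Next apply property 3 of Lemma~\ref{lem:table} to the assemblage $(J^{\cP})^\Gamma$, obtaining a positive semidefinite family $\beta$. Since $C$ belongs to Bob,
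\[
\sum_{T:\,T_P=t}\beta_T=\Big(\sum_{T:\,T_P=t}\alpha_T\Big)^\Gamma\qquad\text{for all }P,t .
\]
For low $\chi$, the coefficient $\hat\alpha_\chi$ is determined by the marginals of a single row. So $\hat\beta_\chi=\hat\alpha_\chi^\Gamma$ for low $\chi$. As $M_\chi^\Gamma=M_\chi$ for these $\chi$, we conclude that
\begin{equation}\label{eq:low}
\big(\enc(\alpha)-\hi(\alpha)\big)^\Gamma=\enc(\beta)-\hi(\beta).
\end{equation}

The high parts are small after partial transposition. Indeed, for every $\chi$,
\[
\|\hat\alpha_\chi^\Gamma\|\le\|\hat\alpha_\chi\|_2\le\|\hat\alpha_\chi\|_1\le\sum_T\Tr\alpha_T=1,
\]
and the same holds for $\beta$. Therefore
\begin{equation}\label{eq:high}
\pm\hi(\alpha)^\Gamma\preceq Y_*,\qquad\pm\hi(\beta)^\Gamma\preceq Y_*,\qquad
\text{where }Y_*=\frac1{D_*}\sum_{\chi\text{ high}}\id_{RC}\otimes Y_\chi .
\end{equation}
By Lemma~\ref{lem:memory}, $Y_*^\Gamma=Y_*$ and $y:=\Tr Y_*\le mr^22^{s\ell-L}$. Choose $L=s\ell+\lceil\log(mr^2/\eta)\rceil$, so that $y\le\eta$.

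Let $\Xi=\hi(\beta)^\Gamma+Y_*$. It is positive semidefinite by~\eqref{eq:high}, and it has trace $y$ because $\hi(\beta)$ is traceless. Define the states
\[
\sigma=\frac{\enc(\alpha^{\cN})+\Xi}{1+y},\qquad\tau=\frac{\enc(\alpha)+\Xi}{1+y}.
\]
Since $\alpha^{\cN}_T\preceq\lambda\alpha_T$ for all $T$, we have $\sigma\preceq\lambda\tau$. By~\eqref{eq:low} and~\eqref{eq:high},
\[
(1+y)\,\tau^\Gamma=\enc(\alpha)^\Gamma+\hi(\beta)+Y_*=\enc(\beta)+\hi(\alpha)^\Gamma+Y_*\succeq0 .
\]
So $\tau$ is PPT and $\lambda(\sigma)\le\lambda(\cN)$.

Finally, $\sigma$ is a mixture in which $\enc(\alpha^{\cN})$ has weight at least $1-\eta$. The protocol run on $\sigma$ therefore has error at most $2\eta=\delta$. The number of qubits is $O(s^2\ell^2L)$, which is polynomial in $d_{\rm in}$, $d_{\rm out}$ and $\log(1/\delta)$.
\end{proof}

\subsection{Constructing and storing the table}\label{sec:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:table}]
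Let $E_Q=\ket Q\!\bra Q\otimes\id$, a projector of rank $r$ on $C$. A volume argument gives an $\eta$-net $\{W_t\}$ of the unitary group of $C$, in operator norm, with at most $(3/\eta)^{2m^2r^2}$ elements. Index it by $t\in\{0,1\}^\ell$, allowing repetitions. Partition the group into measurable sets $\Omega_t$, possibly empty, such that $\|W-W_t\|\le\eta$ for $W\in\Omega_t$. With $dW$ the Haar measure, define
\[
\xi_{Q,t}=\frac1r\int_{\Omega_t}WE_QW^\dagger\,dW,\qquad F_Q^t=W_tE_QW_t^\dagger .
\]
Clearly $\sum_t\Tr\xi_{Q,t}=1$. For $W\in\Omega_t$,
\[
\Tr[(\id-F_Q^t)WE_QW^\dagger]=\|(\id-F_Q^t)(W-W_t)E_Q\|_2^2\le\eta^2r .
\]
This proves property 1.

For property 2 we begin with the usual steering argument~\cite{HJW}. The vectors
\[
\ket{\Psi_P}=\sum_Q\sum_{j=1}^r\sqrt{J_{Q|P}}\ket j_R\otimes\ket{Q,j}_C
\]
satisfy $\Tr_C[E_Q\Psi_P]=J_{Q|P}$, and they all purify the same state on $R$. So there are a vector $\ket\Psi$ and unitaries $U_P$ on $C$ with $\ket{\Psi_P}=U_P\ket\Psi$.

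Let $V$ be a Haar random unitary on $C$. Independently, for each $P$, let $G_P$ be Haar random in the group of unitaries on $C$ that commute with every $E_Q$. Put $W^{(P)}=VU_P^\dagger G_P^\dagger$. Define a random table $\mathbf T$ by letting $\mathbf T_P$ be the index $t$ with $W^{(P)}\in\Omega_t$, and set
\[
\alpha_T=\E\big[\mathbf 1_{\mathbf T=T}\,V\Psi V^\dagger\big].
\]
Fix $P$. The unitary $W^{(P)}$ is Haar random and independent of $G_P$, and $V\ket\Psi=W^{(P)}G_P\ket{\Psi_P}$. Averaging over $G_P$ removes the off-diagonal blocks and depolarizes each diagonal block:
\[
\E\big[G_P\Psi_PG_P^\dagger\big]=\sum_QJ_{Q|P}\otimes E_Q/r .
\]
Integrating over $W^{(P)}\in\Omega_t$ now gives~\eqref{eq:marg}.

For property 3, repeat this construction, but let $\mathbf T_P$ be the index of the set containing the complex conjugate of $W^{(P)}$. The Haar measure is invariant under complex conjugation and $E_Q$ is real. So the last integration produces $\overline{\xi_{Q,t}}=\xi_{Q,t}^{\top}$ in place of $\xi_{Q,t}$.
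\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
Take one cell from Lemma~\ref{lem:cell} for each pair $(i,i')$ of positions such that $i$ lies in an earlier row than $i'$. Let $M_i$ act as $S_Z$ on every cell $(i,\cdot)$, as $S_X$ on every cell $(\cdot,i)$, and as the identity elsewhere. These are commuting Hermitian unitaries.

No cell has both of its positions in one row. To read row $P$, measure in the $Z$ basis the cells whose first position is in that row, and in the $X$ basis the cells whose second position is in that row. Each $M_i$ in row $P$ is a function of these outcomes. This proves property 1.

The operator $M_\chi$ is a tensor product over the cells. Its factor on the cell $(i,i')$ is $\id$, $S_Z$, $S_X$ or $S_ZS_X$, according as $\chi$ contains neither position, only $i$, only $i'$, or both. Since $s\ge2$, every position belongs to some cell. Hence $M_\chi$ has a traceless factor whenever $\chi\ne\emptyset$. If $\chi$ is low, no factor is $S_ZS_X$, so $M_\chi^\Gamma=M_\chi$. If $\chi$ is high, at least one factor is $S_ZS_X$. Then $|M_\chi^\Gamma|$ is a tensor product of identities and at least one copy of $Y$. Properties 2 and 3 now follow from Lemma~\ref{lem:cell}.
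\end{proof}

\end{document}
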